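# Projection estimation beyond norm equivalence, with sharp dimension thresholds for functional ANOVA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence for least squares on a linear space are usually derived from the equivalence of the empirical and theoretical norms. We prove a general theorem that also applies when this equivalence fails, and use it to find how large the space may be in a functional ANOVA model. With trigonometric polynomials, the usual rate holds, even under misspecification, for dimensions up to a fixed multiple of the sample size. For models with interactions and a continuous periodic design density, we identify the critical multiple for the variance exactly. With algebraic polynomials and interactions of order $d$, the critical dimension has order $\sqrt n(\log n)^{d/2}$.

*Key words and phrases.* ANOVA, least squares, model misspecification, random design, rate of convergence, Remez inequality.

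## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The predictor $X$ has law $P_X$ on a compact Euclidean set $\mathcal X$, with density $0<f_-\le f\le f_+<\infty$. The functions $\mu(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ are bounded. Write $E_n$ for the average over the design points, $\|g\|^2=Eg^2(X)$ and $\|g\|_n^2=E_ng^2$.

Let $H$ be a closed subspace of $L_2(P_X)$ and $\mu^*$ the projection of $\mu$ onto it. Let $G\subset H$ be a space of bounded functions, of dimension $N=N_n$, on which $\|\cdot\|$ is a norm. Let $\hat\mu$ be the least-squares estimate in $G$, and set
$$A_n=\sup_{g\in G}\frac{\|g\|_\infty}{\|g\|},\qquad \rho_n=\inf_{g\in G}\|g-\mu^*\|_\infty,\qquad \eta_n=\inf_{g\in G}\|g-\mu^*\|.$$
Theorem 1 of Huang (1998) states that, for bounded $\mu^*$,
$$\|\hat\mu-\mu^*\|^2=O_P(N/n+\rho_n^2)\tag{1}$$
whenever $A_n^2N/n\to0$. The growth condition has since been relaxed to
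$$A_n^2\log(2N)/n\to0.\tag{2}$$
See Huang (2003) for splines, and Cohen, Davenport and Leviatan (2013), Belloni et al. (2015) and Chen and Christensen (2015) for general spaces. Histograms show that the logarithm is needed for identifiability if only $A_n$ and $N$ are known.

Moment and small-ball conditions remove the logarithm [Oliveira (2016), Mourtada (2022)]. They do not hold uniformly for the spaces considered by Huang, which contain sharply peaked functions. Other remedies change the estimate [Forster and Warmuth (2002)] or the design [Cohen and Migliorati (2017)].

We keep both the estimate and the design, and replace (2) by a strictly weaker condition. In a functional ANOVA model with highest interaction order $d$, this leads to the following sufficient conditions for (1).

| Building blocks | Huang (1998) | Condition (2) | This paper |
|---|---|---|---|
| Trigonometric polynomials | $N=o(n^{1/2})$ | $N=o(n/\log n)$ | $N\le cn$ |
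| Algebraic polynomials | $N=o(n^{1/3})$ | $N^2=o(n/\log n)$ | $N^2\le cn(\log n)^d$ |

Both new conditions are necessary up to the constant. The second allows $A_n^2/n\to\infty$. In the first, when $d\ge2$ and $f$ is continuous and periodic, we also find the exact constant at which the variance breaks down. It depends jointly on the design and on the interactions in the model.

Earlier work outside the range (2) mainly concerns instability. Nordio, Chiasserini and Viterbo (2007) studied small eigenvalues of univariate trigonometric Gram matrices numerically, and Tucci and Whiting (2012) proved ill-conditioning in the square case. For univariate algebraic polynomials, Coppersmith and Rivlin (1992) found the growth between equally spaced points. Xu and Zhang (2024) showed that $n\gtrsim N^2$ random points are needed for stability, up to logarithms.

Section 2 gives the general theory and Section 3 the applications. Sections 4–7 prove the theorems, using four lemmas proved in Section 8. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $|\cdot|$ for Euclidean length and Lebesgue measure, and $\preceq$ for the semidefinite order.

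## 2. A general theorem

### 2.1. The error and the Gram matrix

Let $\bar\mu$ and $\tilde\mu$ be the theoretical and empirical projections of $\mu$ onto $G$. Following Huang (1998), split $\hat\mu-\mu^*$ into the variance component $\hat\mu-\tilde\mu$, the estimation bias $\tilde\mu-\bar\mu$ and the approximation error $\bar\mu-\mu^*$.

Let $\phi$ be the column vector of an orthonormal basis of $G$, and identify each $g\in G$ with its coefficient vector. Put $K=|\phi|^2$, so that $EK=N$ and $\sup K=A_n^2$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\hat\Sigma=E_n\phi\phi^T$, and set $V_n=n^{-1}\sum_j\lambda_j^{-1}$. When $\lambda_1>0$,
$$E(\|\hat\mu-\tilde\mu\|^2\mid X_1,\dots,X_n)\le\|\sigma^2\|_\infty V_n,\qquad \tilde\mu-\bar\mu=\hat\Sigma^{-1}E_n[(\mu-\bar\mu)\phi].\tag{3}$$
For $\mu=0$ and standard normal errors, $\|\hat\mu\|^2$ is conditionally a weighted sum of independent $\chi_1^2$ variables with total weight $V_n$. Hence $V_n\to\infty$ in probability rules out consistency. Since $V_n\ge N^2/(n\operatorname{tr}\hat\Sigma)$, consistency also requires $N/n\to0$.

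### 2.2. A propagation constant

For a finite multiset $D\subset\mathcal X$ and $\tau>0$, put $S_D=\sum_{y\in D}\phi(y)\phi(y)^T$ and
$$v_\tau(x;D)=\phi(x)^T(S_D+\tau I)^{-1}\phi(x)=\sup_{g\in G}\frac{g(x)^2}{\sum_{y\in D}g(y)^2+\tau\|g\|^2}.$$
Let $\Pi_\nu$ denote a Poisson process with intensity $\nu P_X$, independent of $X$.

Fix $\kappa\in(0,1)$. Call a set $B$ of positive probability *$\tau$-accessible* if
$$\Pr\{v_\tau(X;\Pi_{(1-\kappa)n})\le1/\kappa\mid X\in B\}\ge\kappa .$$
This asks only that a small fraction of $B$ be well determined with a small probability. Define
$$q_B(g)=\inf\{\sup\nolimits_F|g|:\ F\subset B,\ P_X(F)\ge\kappa P_X(B)/4\}.$$

Let $1\le t\le n$. Call $\psi\ge0$ *admissible* if the following holds for some $\tau>0$ with $\tau\psi^2t^3\le n$. For each $x$ there are at most $1/\kappa$ sets $B$, each $\tau$-accessible with $nP_X(B)\ge t$, such that
$$|g(x)|\le\psi\max_Bq_B(g)+(n/t)^{1/2}\|g\|,\qquad g\in G.\tag{4}$$
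An empty maximum is zero. Let $\psi_n(t)$ be the infimum of the admissible numbers, and put
$$\Lambda_n(t)=1+t^3\psi_n(t)^2.$$
Thus $\psi_n(t)$ measures how far a function can fall from a high peak over a region holding about $t$ design points. Note that $\Lambda_n(t)=1$ for $t\le n/A_n^2$.

### 2.3. The main results

**Theorem 1.** *There are positive constants $c_\kappa,C_\kappa$, depending only on $\kappa$, such that*
$$E\,\#\{j:\lambda_j^{-1}>C_\kappa\Lambda_n(t)\}\le C_\kappa Ne^{-c_\kappa t},\qquad1\le t\le n.$$

**Theorem 2.** *Let $t_n\le n$ be positive integers with $Ne^{-c_\kappa t_n}\to0$, and put $\Lambda_n=\Lambda_n(t_n)$. Suppose that either*

(a) *$\Lambda_n(t)\le Me^{c_\kappa t/2}$ for $1\le t\le t_n$, with $M$ fixed; or*

(b) *$\Lambda_nEK^2=O(nN)$.*

*Then $\Pr(\lambda_1^{-1}\le C_\kappa\Lambda_n)\to1$ and $V_n=O_P(N/n)$. For bounded $\mu^*$:*

(i) *(variance component) $\|\hat\mu-\tilde\mu\|^2=O_P(N/n)$;*

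(ii) *(estimation bias) $\|\tilde\mu-\bar\mu\|^2=O_P(\Lambda_n^2\|\mu-\mu^*\|_\infty^2N/n+\Lambda_n\eta_n^2)$;*

(iii) *(approximation error) $\|\bar\mu-\mu^*\|^2=\eta_n^2\le\rho_n^2$.*

**Remark.** Under (2), take $t_n=\lfloor n/A_n^2\rfloor$. Then (a) holds with $\Lambda_n=1$, and we recover (1). Beyond (2), the Gram matrix may have very small eigenvalues, but Theorem 1 shows that they are too few to affect the order of the variance.

## 3. Functional ANOVA models

### 3.1. The spaces

Let $\mathcal X=[0,1]^L$, and let $\mathcal S$ be a fixed family of subsets of $\{1,\dots,L\}$ that is closed under taking subsets. The space $H$ consists of the sums of square-integrable functions of $x_s=(x_l)_{l\in s}$, $s\in\mathcal S$. The space $G$ consists of the sums of polynomials in $x_s$ of degree at most $J=J_n\ge1$ in each variable. The polynomials are either trigonometric with period 1 or algebraic. Put $d=\max_{s\in\mathcal S}\#s\ge1$ and $\mathcal S_d=\{s\in\mathcal S:\#s=d\}$. Then $N\asymp J^d$.

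### 3.2. Trigonometric polynomials as building blocks

Define
$$\beta^*=\inf\frac{\Pr(X_s\in U_s\text{ for some }s\in\mathcal S_d)}{\sum_{s\in\mathcal S_d}|U_s|},$$
where the infimum is over measurable $U_s\subset[0,1]^s$, not all null. The sets $U_s$ carry about $(2J)^d\sum_s|U_s|$ parameters. As in Hall's marriage theorem, $(2J)^d<\beta^*n$ says that every such group of parameters meets enough observations.

**Theorem 3.** *Let $d\ge2$.*

(i) *Suppose $f$ has a continuous periodic extension and $\limsup(2J)^d/n<\beta^*$. Then Theorem 2 applies with $\Lambda_n\le\exp\{C(\log n)^{1/d}\}$. In particular, $V_n=O_P(N/n)$, and (1) holds if $\mu\in H$ and $\eta_n=O(J^{-p})$ for some $p>0$.*

(ii) *If $\liminf(2J)^d/n>\beta^*$, then $V_n\to\infty$ in probability.*

If each $X_s$ is uniform, then $\beta^*=1/\#\mathcal S_d$ whatever the dependence, and the threshold is $N/n=1$.

The next result removes $\Lambda_n$ from the bias. It covers additive models, rough densities and misspecification.

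**Theorem 4.** *Let $d\ge1$. There is $c_0>0$, depending only on $L,\mathcal S,f_-,f_+$, such that $N\le c_0n$ implies*
$$V_n=O_P(N/n),\qquad\|\tilde\mu-\bar\mu\|^2=O_P(\|\mu-\bar\mu\|^2N/n).$$
*Consequently $\|\hat\mu-\mu^*\|^2=\eta_n^2+O_P(N/n)$, whether or not $\mu^*$ is bounded.*

### 3.3. Algebraic polynomials as building blocks

**Theorem 5.** *There are $c_0,C_0>0$, depending only on $L,\mathcal S,f_-,f_+$, such that:*

(i) *if $N^2\le c_0n(\log n)^d$ and $\mu^*$ is bounded, then (1) holds;*

(ii) *if $N^2\ge C_0n(\log n)^d$, then $\Pr(V_n\ge n^3)\to1$.*

**Remarks.** (i) By Lemma 2 of Huang (1998), the theoretical ANOVA components of $\hat\mu$ inherit these rates. We do not treat the empirical ANOVA decomposition.

(ii) Between the ranges of Theorems 4 and 3(i), our bias bound under misspecification retains a factor $n^{o(1)}$. We do not determine the exact critical constant for additive trigonometric models or for algebraic polynomials.

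## 4. Proofs of Theorems 1 and 2

The first lemma raises the small probability in the definition of accessibility to one exponentially close to 1. Like Lemma 2 below, it holds for any bounded measurable vector $\phi$.

**Lemma 1.** *Let $0<\nu\le n$, $M\ge1$ and $nP_X(B)\ge t\ge1$. Suppose that $\Pr\{v_\tau(X;\Pi_\nu)\le M\mid X\in B\}\ge\kappa$. Then, with probability at least $1-Ce^{-ct}$,*
$$P_X\{y\in B:v_\tau(y;\Pi_{\nu+\kappa n/2})\le5Mt^2\}\ge\kappa P_X(B)/4 .$$
*The constants depend only on $\kappa$.*

**Proof of Theorem 1.** Assume $\Lambda_n(t)<\infty$, and choose an admissible $\psi$ with $t^3\psi^2\le\Lambda_n(t)$. Extend the design to an infinite sequence. Let $D$ be an initial segment whose length is independent Poisson with mean $(1-\kappa/2)n$. Let $D'$ be the next $m=\lceil\kappa n/4\rceil$ points. Both lie in the sample except with probability $Ce^{-cn}$. That event contributes at most $CNe^{-ct}$ to the expected count.

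Put $R=I+\Lambda_n(t)S_D/n$. By Lemma 1 and (4), for each $x$, with probability at least $1-Ce^{-ct}$,
$$g(x)^2\le C\psi^2t^2g^T(S_D+\tau I)g+2(n/t)\|g\|^2\le C_1(n/t)\,g^TRg,\qquad g\in G.$$
Let $\mathcal B=\{x:\phi^TR^{-1}\phi>C_1n/t\}$ and $\Theta=\int_{\mathcal B}\phi\phi^TdP_X$. Fubini's theorem gives $E\operatorname{tr}\Theta\le CNe^{-ct}$.

Condition on $D$ and set
$$W=R^{-1/2}\{m^{-1}S_{D'\setminus\mathcal B}+\Theta+\Lambda_n(t)S_D/n\}R^{-1/2}.$$
Then $EW=I$. After its nonrandom part is split into small pieces, $W$ is a sum of independent semidefinite matrices of norm at most $b=C/t$. For such sums, Lemmas 3.4 and 5.8 of Tropp (2012) give
$$E\operatorname{tr}e^{-W/b}\le\operatorname{tr}\exp\{-(1-e^{-1})EW/b\}.$$
So $W$ has on average at most $Ne^{-1/(8b)}$ eigenvalues below $1/2$. Also, $R^{-1/2}\Theta R^{-1/2}$ has at most $4\operatorname{tr}\Theta$ eigenvalues above $1/4$. Hence, on a subspace of expected codimension at most $CNe^{-ct}$,
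$$\tfrac14\|g\|^2\le\tfrac14g^TRg\le g^T\{m^{-1}S_{D'}+\Lambda_n(t)S_D/n\}g\le C\Lambda_n(t)\|g\|_n^2 .$$
The min–max principle completes the proof. □

**Proof of Theorem 2.** The claim about $\lambda_1$ follows from Theorem 1 with $t=t_n$. Under (a), group the eigenvalues by the levels $b_t=C_\kappa Me^{c_\kappa t/2}$ to get
$$E\sum_j\lambda_j^{-1}1\{\lambda_j^{-1}\le b_{t_n}\}\le Nb_1+\sum_{t=1}^{t_n-1}b_{t+1}C_\kappa Ne^{-c_\kappa t}\le CN.\tag{5}$$
Under (b), use $\sum_j\lambda_j^{-1}\le2N+\lambda_1^{-1}\#\{j:\lambda_j<1/2\}$ and
$$E\#\{j:\lambda_j<1/2\}\le4E\operatorname{tr}(\hat\Sigma-I)^2\le4EK^2/n.$$
In both cases $V_n=O_P(N/n)$, and (3) gives (i).

For (ii), write $\mu-\bar\mu=(\mu-\mu^*)+(\mu^*-\bar\mu)$. The vector $E_n[(\mu-\mu^*)\phi]$ is centered, with mean squared length at most $\|\mu-\mu^*\|_\infty^2N/n$. The empirical projection of $\mu^*-\bar\mu$ has squared norm at most $\lambda_1^{-1}\|\mu^*-\bar\mu\|_n^2=O_P(\Lambda_n\eta_n^2)$. Part (iii) is immediate. □

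From now on, $t_n=\lceil(2/c_\kappa)\log n\rceil$ and $n$ is large.

## 5. Proof of Theorem 3

We need three more tools.

**Lemma 2.** *Let $0<\delta<1/3$, and let $R\succ0$ and $Z\succeq0$ be fixed matrices. Suppose $\phi^T(R+Z)^{-1}\phi\le\delta$ on a set $F$ of positive probability, and $\operatorname{rank}Z\le(1-3\delta)\nu P_X(F)$. Then*
$$\Pr\{\phi(X)^T(R+S_{\Pi_\nu})^{-1}\phi(X)\le1/\delta\mid X\in F\}\ge\delta .$$

**Lemma 3.** *Let $u$ be a trigonometric polynomial of degree at most $J$ in each of $d$ variables. Let $Q$ be a cube of side $T/J$, with $T\ge1$.*

(i) *For each $a\ge1$ there is an algebraic polynomial $p$ of degree at most $C_aT$, depending linearly on $u$, with $\sup_Q|u-p|\le e^{-aT}\|u\|_\infty$.*

(ii) *If $F\subset Q$ and $|F|\ge\gamma|Q|$, then $\sup_Q|u|\le e^{C_\gamma T}\sup_F|u|+e^{-T}\|u\|_\infty$.*

**Lemma 4.** *If $v>0$ is a trigonometric polynomial of degree at most $2J$ in each of $d$ variables, then*
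$$|\{x\in[0,1]^d:|\log v(x+\theta)-\log v(x)|>a\}|\le CJ|\theta|/a,\qquad a>0.$$

In this section and the next, $\mathcal X$ is regarded as a torus and $\phi$ is orthonormal for the Lebesgue norm $\|\cdot\|_0$. This changes $\lambda_j$, $V_n$ and $\tau$ only by bounded factors, and makes $|\phi|^2\equiv N$. Write $g=\sum_sg_s$, where $g_s$ contains the frequencies whose support is exactly $s$. The Cauchy–Schwarz inequality gives
$$\|g_s\|_\infty^2\le CJ^{\#s}\|g\|_0^2,\qquad \sup_{y_s}\int(g-g_s)^2\,dy_{-s}\le CJ^{d-1}\|g\|_0^2,\tag{6}$$
the second for $s\in\mathcal S_d$. Indeed, every other member of $\mathcal S$ shares at most $d-1$ coordinates with such an $s$.

For $s\in\mathcal S_d$ and a box $Q$, call $B=\{y:y_s\in Q\}$ the *strip* over $Q$. Suppose $F\subset B$ has conditional probability at least $\kappa/4$, and put $\gamma=\kappa f_-/(8f_+)$. The sections of $F$ have measure at least $\gamma$ over a set of $z\in Q$ of measure at least $\gamma|Q|$. Averaging over the section and using (6), we obtain for these $z$
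$$g_s(z)^2\le2\sup\nolimits_Fg^2+CJ^{d-1}\|g\|_0^2,\qquad g\in G.\tag{7}$$

**Lemma 5.** *Suppose $N=O(n)$ and every set of positive probability is $\tau$-accessible, with $\tau=O(n/J)$. Put $\bar\psi(t)=\exp\{C(1+tN/n)^{1/d}\}$, for a suitable $C=C(\kappa,L,\mathcal S,f_-,f_+)$. If $\bar\psi(t_n)\le n^{1/(5d)}$, then $\psi_n(t)\le\bar\psi(t)$ for $1\le t\le t_n$.*

**Proof.** We may assume $t>n/A_n^2$. Then $J^d\ge cn/\log n$, so $\bar\psi(t)\le J^{1/4}$ and $\tau\bar\psi(t)^2t^3\le n$. Let $T=C_1(1+tN/n)^{1/d}$. For $s\in\mathcal S_d$, let $B_s$ be the strip over the cube of side $T/J$ centered at $x_s$. For large $C_1$ we have $nP_X(B_s)\ge t$. By (6), (7) and Lemma 3(ii),
$$|g(x)|\le\bar\psi(t)\max_sq_{B_s}(g)+C\sqrt N\{e^{-T}+\bar\psi(t)J^{-1/2}\}\|g\|.$$
This implies (4) when $C_1$ and $n$ are large. □

**Lemma 6.** *Under the hypotheses of Theorem 3(i), there is $\kappa>0$ for which every set of positive probability is $(Cn/J)$-accessible.*

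**Proof.** Increasing $J$ only increases $v_\tau$, so assume $(2J)^d/n\to\beta\in(0,\beta^*)$. Put $\tau=n/J$ and $\bar J=2J+1$. We enlarge, in finitely many steps, a region on which the components $g_s$ are well determined.

*Choice of constants.* Choose $0<a_0<a_1<a_2<1$ and $\delta>0$ with $\beta<(1-3\delta)a_0\beta^*$. Choose $r\in(0,1)$ such that $a_1f(\cdot-\theta)\le a_2f$ for $|\theta|_\infty\le r$. Put
$$\varepsilon=r^L/8,\qquad c_1=\delta^3\beta^*/(16f_+).$$
Choose $m$ with $(1-c_1)^m\#\mathcal S_d<\varepsilon$, and put $h=(a_1-a_0)/m$. A small $\zeta\le\varepsilon/m$ and then a large integer $T$ will be fixed below.

Divide each axis into $\bar J$ equal cells, grouped into blocks of between $T$ and $2T$ consecutive cells. Products of blocks partition each $[0,1]^s$, $s\in\mathcal S_d$, into boxes. Put
$$v^s(z;D)=\sup_g\frac{g_s(z)^2}{g^T(S_D+\tau I)g},$$
which is a positive trigonometric polynomial of degree at most $2J$ in each variable.

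At stage $j$ let $\nu=(a_0+jh)n$. We construct nonrandom unions of boxes $U_s$ and a constant $M\ge1$ such that
$$E\sum_s|\{z\notin U_s:v^s(z;\Pi_\nu)>M\}|\le j\zeta.\tag{8}$$
Start with $U_s=[0,1]^s$. We show that if $\omega=\sum_s|U_s|\ge\varepsilon$, the next stage can be reached with $\omega$ reduced by the factor $1-c_1$. Let $U=\{y:y_s\in U_s\text{ for some }s\}$, so that $P_X(U)\ge\beta^*\omega$.

*Step 1: counting parameters.* In each $[0,1]^s$ take a shifted grid of spacing $1/\bar J$. By averaging over the shifts in (8), we can arrange that the expected number of grid points outside the $U_s$ with $v^s>M$ is at most $j\zeta\bar J^d$.

Let $\Gamma$ be the matrix of the form $\sum_s\sum_{z\notin U_s}g_s(z)^2$, with $z$ running over grid points. The sum of $g_s^2$ over a full grid is $\bar J^d\|g_s\|_0^2$. Hence $\bar J^dI-\Gamma$ is semidefinite, with rank at most
$$\bar J^d\omega+CJ^{d-1}\le(1-3\delta)\nu P_X(U).$$
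Put $w=\#\mathcal S/\delta$ and $\bar S=S_{\Pi_\nu}+\tau I$. Apply Lemma 2 on $U$, with $R=\tau I+w\Gamma$ and $Z=w(\bar J^dI-\Gamma)$. With probability at least $\delta/2$, the set
$$F=\{y\in U:\phi^T(\bar S+w\Gamma)^{-1}\phi\le1/\delta\}$$
satisfies $P_X(F)\ge\delta P_X(U)/2$.

*Step 2: removing $\Gamma$.* Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the grid points with $v^s\le M$. Since $\operatorname{tr}(\bar S^{-1}\Gamma')\le CMn$, we have $\Gamma'\preceq(CM/\zeta)\bar S+Z'$ for some $Z'\succeq0$ of rank at most $\zeta n$. Markov's inequality bounds the rank of $\Gamma''$. So, with probability at least $\delta/4$, the bound on $P_X(F)$ holds and
$$\bar S+w\Gamma\preceq M_1\bar S+Z_1,\qquad Z_1\succeq0,\qquad\operatorname{rank}Z_1\le Cm\zeta n/\delta .$$
Here and below the $M_i\ge1$ are constants. Fix $\zeta$ so small that this rank is at most $(1-3\delta)h\delta\beta^*\varepsilon n/4$.

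Given $\Pi_\nu$, apply Lemma 2 on $F$ to an independent process $\Pi_{hn/2}$, with $R=\delta^{-2}M_1\bar S$ and $Z=\delta^{-2}Z_1$. This yields
$$\Pr\{v_\tau(X;\Pi_{\nu+hn/2})\le M_2\mid X\in U\}\ge\delta^3/8 .$$

*Step 3: adding boxes.* The strips over the boxes of the $U_s$ cover $U$, and the strip over $Q$ has probability at most $f_+|Q|$. Select the boxes for which the last conditional probability, with $U$ replaced by the strip, is at least $c_1$. Their total measure is at least $c_1\omega$.

Apply Lemma 1 to each selected strip, with $\min(c_1,h)$ in place of $\kappa$ and $t=cT^d$. Then apply (7). Except with probability $Ce^{-cT^d}$, the function $v^s=v^s(\cdot\,;\Pi_{\nu+hn})$ is at most $M_3$ on a fraction $\gamma$ of the box. The constants in this probability do not depend on $M$. Fix $T$ so that it is at most $\zeta/(2\#\mathcal S_d)$.

Summing over the selected boxes where the bound holds, Lemma 4 gives
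$$\gamma\sum_Q|\{z\in Q:v^s(z)>M_3e^a\}|\le\sum_Q\frac1{|Q|}\int_Q\!\int_Q1\{v^s(z)>e^av^s(z')\}\,dz\,dz'\le\frac{CT}a .$$
Take $a$ large and delete the selected boxes from the $U_s$. Then (8) holds at stage $j+1$ with a larger constant $M$.

*Conclusion.* After at most $m$ stages, $\omega<\varepsilon$. By (6) and (8),
$$\int\Pr\{v_\tau(y;\Pi_{a_1n})>M_4\}\,dy\le2\varepsilon.$$
So every cube of side $r$ contains a point where the integrand is at most $1/2$. The space $G$ is translation invariant. A translate of $\Pi_{a_1n}$ by $\theta$, with $|\theta|_\infty\le r$, can be realized as a subset of $\Pi_{a_2n}$. Therefore $\Pr\{v_\tau(y;\Pi_{a_2n})\le M_4\}\ge1/2$ for every $y$. Take $\kappa=\min(1-a_2,1/M_4,1/2)$. □

**Sufficiency.** Lemmas 5 and 6 give $\Lambda_n(t)\le\exp(Ct^{1/d})$ for $t\le t_n$. Since $d\ge2$, condition (a) holds. If $N\le n/\log^2n$, then $\Lambda_n=1$. Otherwise $\Lambda_nJ^{-2p}=o(N/n)$. This proves (i).

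**Necessity.** We count dimensions as in Landau (1967). Since $V_n$ increases with $G$, assume $(2J)^d/n\to\beta\in(\beta^*,\infty)$. Choose fixed sets $U_s$ with $P_X(U)<\beta\sum_s|U_s|$, where $U$ is defined as above.

On the span of the components of order $d$, let $\Theta$ be the matrix of the form $\sum_s\int_{U_s}g_s^2$. Put $k_J(z)=\prod_{l=1}^d\sum_{0<|j|\le J}e^{2\pi ijz_l}$. Then $0\preceq\Theta\preceq I$ and
$$\operatorname{tr}\Theta=(2J)^d\sum_s|U_s|,\qquad\operatorname{tr}(\Theta-\Theta^2)=\sum_s\int_{U_s}\int_{U_s^c}k_J(z-z')^2\,dz'dz=o(n).$$
The last step holds because $k_J^2/(2J)^d$ is an approximate identity.

Let $W$ be the span of the eigenvectors with eigenvalue at least $1/2$. Then $\dim W=\operatorname{tr}\Theta+o(n)$, and $I-\Theta$ has trace $o(n)$ on $W$. Since $E(g^21_{U^c})\le Cg^T(I-\Theta)g$, the form $E_n(g^21_{U^c})$ has trace $o_P(n)$ on $W$.

Let $W'\subset W$ consist of the functions that vanish at all design points in $U$. With probability tending to 1, $\dim W'\ge cn$. Moreover $\hat\Sigma$ has trace $o_P(n)$ on $W'$. Since $\operatorname{tr}\hat\Sigma^{-1}\ge(\dim W')^2/\operatorname{tr}(\hat\Sigma|_{W'})$, part (ii) follows. □

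## 6. Proof of Theorem 4

Put $r=\mu-\bar\mu$. If $N\le n/\log^2n$, then $\Lambda_n=1$, and the result follows from (3) because $E|E_nr\phi|^2\le CN\|r\|^2/n$. Passing to subsequences, assume $n/\log^2n\le N\le c_0n$. The constants below do not depend on $c_0$. Set
$$\tau=nJ^{-1/4},\qquad|g|_D^2=g^T(S_D+\tau I)g,\qquad v_D=v_\tau(\cdot\,;D)\le J^{1/4}.$$

**Variance component.** Keeping each $X_i$ with probability $f_-/f(X_i)$ produces uniform points. So, except with probability $Ce^{-cn}$, each half of the sample contains $m=\lfloor f_-n/4\rfloor$ independent uniform points. Let $D_0$ denote those for the first half.

Consider the uniform design of size $m$, with $\kappa=1/4$. Apply Lemma 2 with $\delta=1/4$, $F=\mathcal X$, and $R,Z$ multiples of $I$. By translation invariance, every set of positive measure is $\tau'$-accessible for every $\tau'>0$. For small $c_0$, Lemma 5 gives condition (a) and $\Lambda_m(t_n)\le n^{1/(5d)}$. Theorem 1 and (5) now yield
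$$\Pr(S_{D_0}\succeq\tau I)\to1,\qquad E\operatorname{tr}(S_{D_0}+\tau I)^{-1}\le CN/n.\tag{9}$$
Thus $V_n=O_P(N/n)$. By translation invariance, if $D$ contains either half of the sample, then
$$\sup_xEv_D(x)\le CN/n.\tag{10}$$

**Estimation bias.** Let $g_D$ minimize $\sum_{y\in D}(r-g)^2(y)+\tau\|g\|_0^2$ over $G$, and put $e_D=r-g_D$. For $D\subset D'$,
$$\sum_De_D^2\le\sum_Dr^2,\qquad g_{D'}-g_D=(S_D+\tau I)^{-1}\sum_{y\in D'\setminus D}e_{D'}(y)\phi(y).\tag{11}$$
Now let $D$ be the whole design. When $S_D\succeq\tau I$, we have $\|\tilde\mu-\bar\mu\|_0\le2\|g_D\|_0$. It therefore suffices to prove
$$E(\|g_D\|^21_\Omega)\le C\|r\|^2N/n$$
for an event $\Omega$ of probability tending to 1. We split the integral over $x$ according to whether $v_D(x)\le C_1$, where $C_1$ is a large constant.

*Step 1: the points with $v_D(x)\le C_1$.* Write $D+x$ for $D$ with $x$ added. By (11),
$$g_D(x)=(1+v_D(x))g_{D+x}(x)-v_D(x)r(x).$$
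By exchangeability,
$$Eg_{D+X}(X)^2\le(n+1)^{-1}E\,b^T(S_{D+X}+\tau I)^{-1}b,\qquad b=\sum_{D+X}r\phi.$$
Split $b$ into its sums over two halves of the points. For each sum, bound the inverse by the one built from the other half. Since $Er\phi=0$, (10) bounds the result by $C\|r\|^2N/n$. Using (10) also for the term $v_Dr$, we get the required bound on $\{v_D\le C_1\}$.

As $\Pr\{v_D(x)>C_1\}\le CN/n$, it remains to show that
$$E\Big[1_\Omega\int e_D^21\{v_D>C_1\}\,dP_X\Big]\le C\|r\|^2N/n.\tag{12}$$

*Step 2: separating the components.* Divide each $[0,1]^s$, $s\in\mathcal S_d$, into cells of side $1/(\ell J)$. The integer constant $\ell\ge2$ is fixed in Step 3. Put $w_s(y)=\sup_g(g-g_s)^2(y)/|g|_{D_0}^2$.

The Lebesgue average of $w_s$ over the strip of a cell is $\bar w=\operatorname{tr}\{(S_{D_0}+\tau I)^{-1}\Gamma\}$. Here $0\preceq\Gamma\preceq CJ^{d-1}I$ by (6), and $\operatorname{tr}\Gamma\le N$. Translation invariance and (9) give $E\bar w\le CN/n\le1/4$.

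By the Sherman–Morrison formula, deleting one point of $D_0$ increases $\bar w$ by at most $CJ^{d-1}/\tau\le CJ^{-3/4}$. Averaged over that point, the increase is at most $N/\tau^2$. Hence the Doob martingale of $\bar w$ has increments at most $CJ^{-3/4}$ and predictable variation at most $CJ^{-1/4}$. Freedman's (1975) inequality gives $\Pr(\bar w>1/2)\le\exp(-cJ^{1/4})$.

Let $\Omega$ be the event that $D_0$ lies in the first half and $\bar w\le1/2$ for all cells. For a cell $a\subset[0,1]^s$, put $F_a=\{y:y_s\in a,\ w_s(y)\le1\}$. On $\Omega$,
$$P_X(F_a)\ge c/N,\qquad|g(y)-g_s(y)|\le|g|_D\quad(y\in F_a,\ g\in G).\tag{13}$$
Call $a$ *vacant* if $F_a$ contains no design point.

*Step 3: a large value of $v_D(x)$ forces many vacant cells.* Suppose $\Omega$ holds and $v_D(x)>C_1$. Let $(s,g,z)$ attain
$$b_0=\max\frac{|g_s(z)|}{(1+J|z-x_s|_\infty)|g|_D},$$
where $s\in\mathcal S_d$ and distances are taken on the torus. Put $b_1=|g_s(z)|/|g|_D$. By (6), $\sqrt{v_D(x)}\le1+b_0\#\mathcal S_d$, and $b_0\le b_1\le J^{1/8}$.

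Multiply $g_s/g_s(z)$ by the product Dirichlet kernel of degree $J$, centered at $z$ and normalized to equal 1 there. Call the product $u$. It has degree at most $2J$, and $u(z)=1$. Maximality gives $|g_s(y)/g_s(z)|\le1+J|y-z|_\infty$, while the kernel is at most $\min\{1,(4J|y-z|_\infty)^{-1}\}$ in modulus. Hence $\|u\|_\infty\le2$. By (13), every nonvacant cell contains a point where $|u|\le2/b_1$.

Let $T=\lfloor C_2^{-1}\log(b_1/2)\rfloor$ and $\epsilon=e^{-C_2T}\ge2/b_1$. Let $Q\ni z$ be a cube made of $(\ell T)^d$ cells. Choose $C_2$ by Lemma 3(ii) so that $\{|u|\le4\epsilon\}$ fills less than a quarter of $Q$. Choose $C_1$ so that $T\ge2$.

By Lemma 3(i), $|u-p|\le\epsilon$ on $Q$ for a polynomial $p$ of degree at most $CT$. A nonvacant cell contains a point where $|p|\le2\epsilon$. So it either lies in $\{|u|\le4\epsilon\}$ or meets the proper algebraic set $\{p^2=9\epsilon^2\}$.

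By Wongkew (1993), the part of a proper algebraic set of degree $k$ in a ball of radius $R$ has a $\varrho$-neighborhood of volume at most $C\sum_{j=1}^d(k\varrho)^jR^{d-j}$. The cells of the second kind therefore fill a fraction at most $C/\ell$ of $Q$. Fix $\ell$ so that this is at most $1/4$.

Thus $Q$ contains $k=\lceil(\ell T)^d/2\rceil\ge T$ vacant cells $a_1,\dots,a_k$. Since $b_1\le e^{CT}$, the cube lies within $e^{CT}/J$ of $x_s$. By (13) and the definition of $b_0$,
$$v_D\le e^{CT}\quad\text{on }\{x\}\cup F_{a_1}\cup\dots\cup F_{a_k}.\tag{14}$$
For given $x$ and $T$, there are at most $e^{Ck}$ possible choices of $s$ and these cells.

*Step 4: filling the vacant cells.* Condition on $D_0$ and the first half of the sample, and fix one such choice. Let $\mathcal E$ be the event that its cells are vacant and (14) holds. Form $D'$ by adding to $D$ one independent point from each law $P_X(\cdot\mid F_{a_j})$. By (11), $e_{D'}(x)=(1+v_{D'}(x))e_{D'+x}(x)$. A second use of (11), with (14), shows that on $\mathcal E$
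$$e_D(x)^2\le e^{Ck}\Phi(x,D'),$$
where
$$\Phi(x,D')=e_{D'+x}(x)^2+\sum_{s\in\mathcal S_d}\sum_{y\in D'}e_{D'}(y)^21\{|y_s-x_s|_\infty\le e^{CT}/J\}.$$

Let $D^+$ be $D$ with $k$ further independent points from $P_X$ added to its second half. Consider the event that this enlarged half has exactly one point in each $F_{a_j}$. There are at least $(n/2)^k$ ways to assign the indices of those points. Therefore, conditionally,
$$E\Phi(x,D^+)\ge(n/2)^k\prod_jP_X(F_{a_j})\,E[1_{\mathcal E}\Phi(x,D')]\ge(cn/N)^kE[1_{\mathcal E}\Phi(x,D')].$$
Unconditionally, exchangeability and the first part of (11) give
$$E\int\Phi(x,D^+)\,dP_X(x)\le e^{Ck}(n/N)\|r\|^2.$$
Sum over the choices and over $T\ge2$, noting that distinct values of $T$ give distinct values of $k$. The left side of (12) is at most
$$\|r\|^2\sum_{k\ge2}e^{Ck}(N/n)^{k-1}.$$
For small $c_0$, this proves (12). □

## 7. Proof of Theorem 5

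Here $\phi$ is again orthonormal in $L_2(P_X)$, and $g=\sum_sg_s$ is the decomposition by supports of Legendre multi-indices. Bernstein's bound for Legendre polynomials [Szegő (1975), Theorem 7.3.3], together with their uniform bound, gives
$$g_s(x)^2\le C\|g\|^2\prod_{l\in s}\min\{J^2,J/\sqrt{x_l(1-x_l)}\}.\tag{15}$$
Hence $A_n^2\le CJ^{2d}$ and $EK^2\le CJ^{2d}\log^d(2J)$. Since (2) covers smaller spaces, we assume in proving (i) that $n/\log^2n\le J^{2d}\le c_0n\log^dn$.

**Variance component.** Take $\kappa=1/4$ and $T=\alpha\log n$, with $\alpha\in(0,1)$ small. Substitute $x_l=\sin^2\pi\theta_l$, $0\le\theta_l\le1/2$. This turns $g_s$ into a trigonometric polynomial of degree at most $J$.

Given $x$, choose intervals $I_l\subset[T/J,1/2-T/J]$ of length $T/J$, within $T/J$ of $\theta_l(x)$. For $s\in\mathcal S_d$, put
$$B_s=\{y:\theta_l(y)\in I_l\text{ for }l\in s,\ \ 1/4\le y_l\le3/4\text{ for }l\notin s\}.$$
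On $I_l$ the Jacobian is at least $cT/J$ and varies by a bounded factor. Thus
$$nP_X(B_s)\ge cn(T/J)^{2d}\ge c\,\alpha^{2d}c_0^{-1}\log^dn.\tag{16}$$
By (15), $|g-g_s|\le CJ^{d-1/2}\|g\|$ on $B_s$. Lemma 3(ii), on a cube of side $2T/J$, gives
$$|g(x)|\le\psi\max_sq_{B_s}(g)+CJ^d(e^{-T}+\psi J^{-1/2})\|g\|,\qquad\psi=e^{C_1T}.$$
For small $\alpha$ we have $\psi\le J^{1/4}$, and (4) holds with $t=t_n$.

By Lemma 3(i), the vectors $\phi(y)$, $y\in B_s$, lie within $\epsilon=CJ^d\psi^{-2}$ of a subspace of dimension at most $C\log^dn$. Apply Lemma 2 with $\delta=1/4$, $R=\tau I$, $\tau=5\epsilon^2$, and $Z$ a large multiple of the projection onto that subspace. If $c_0$ is small in terms of $\alpha$, then (16) gives both the rank condition and $nP_X(B_s)\ge t_n$. So $B_s$ is $\tau$-accessible. Also $\tau\psi^2t_n^3\le n$.

Consequently, for any prescribed $\varepsilon>0$, we can choose $\alpha$ and then $c_0$ so that $\Lambda_n\le n^\varepsilon$. Since $N\ge\sqrt n/\log n$, condition (b) holds when $\varepsilon<1/2$.

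**Estimation bias.** We first show that the theoretical projection $P$ onto $G$ is uniformly bounded in $L_q$ for some $q>2$. We use the perturbation argument of Meyers (1963).

Legendre partial sums are uniformly bounded in $L_3$ [Pollard (1947)]. The Lebesgue projection $P_0$ onto $G$ is a fixed linear combination of tensor products of such sums, so it is too. It has norm 1 in $L_2$. By interpolation, its $L_q$ norm times $1-f_-/f_+$ is uniformly less than 1 for some $q\in(2,3)$. The bound on $P$ follows from
$$Pu=P_0(uf/f_+)+P_0\{(1-f/f_+)Pu\}.$$

Choose $g^*\in G$ with $\|g^*-\mu^*\|_\infty=\rho_n$. Put $r_0=\mu-g^*$, $r_1=P(g^*-\mu^*)$ and $\xi_j=(E_n-E)r_j\phi$. Then $r_0$ is uniformly bounded, and (3) gives
$$\|\tilde\mu-\bar\mu\|\le|\xi_0|+\lambda_1^{-1}|(\hat\Sigma-I)\xi_0|+\lambda_1^{-1}|\xi_1|.\tag{17}$$
Clearly $E|\xi_0|^2\le CN/n$. With $a=q/(q-2)$, Hölder's inequality gives
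$$E|\xi_1|^2\le C\rho_n^2(EK^a)^{1/a}/n\le C\rho_n^2J^{2d-d/a}/n\le C\rho_n^2n^{-1/(3a)}.$$

Write $(\hat\Sigma-I)\xi_0=n^{-2}\sum_{i,j}M_iz_j$, where $M_i=\phi(X_i)\phi(X_i)^T-I$ and $z_j=r_0(X_j)\phi(X_j)-Er_0\phi$. Since $Ez_2z_2^T\preceq CI$, we have $E|M_1z_2|^2\le CEK^2$. Bessel's inequality gives $|EM_1z_1|^2\le CEK^2$. Also $E|M_1z_1|^2\le CA_n^2EK^2$. Off-diagonal terms with different unordered index pairs are orthogonal, so
$$E|(\hat\Sigma-I)\xi_0|^2\le C(1+A_n^2/n)EK^2/n^2\le(\log n)^C/n .$$
Take $\varepsilon=1/(8a)$. Then (17) yields $\|\tilde\mu-\bar\mu\|^2=O_P(N/n+\rho_n^2)$, which proves (i).

**Necessity.** Fix $s\in\mathcal S_d$. Put $\bar x=d^{-1}\sum_{l\in s}x_l$, $k=\lceil\log n\rceil$ and $a=\gamma kn^{-1/d}$. For small $\gamma$, with probability tending to 1, at most $k^d$ design points have $\bar x\le a$. Some nonzero polynomial $p(x_s)$ of coordinate degree at most $k$ vanishes at all of them.

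Put $b=a/(2^{14}de^3)$ and normalize $\max_{[0,b]^d}|p|=1$. Chebyshev's growth bound, applied in each variable, gives $|p(x_s)|\le(4d\bar x/b)^{dk}$ for $\bar x\ge a$.

Choose an odd $m$ with $1/4\le m\sqrt b\le1/2$, and define the polynomial $w$ by $w(\sin^2\vartheta)=\sin m\vartheta/(m\sin\vartheta)$. Then $w\ge1/2$ on $[0,b]$, and $w(z)^2\le16b/z$ on $(0,1]$. The function $u=p(x_s)\{2w(\bar x)\}^{4dk}$ satisfies $\|u\|_\infty\ge1$ and
$$|u(x)|\le(2^{14}db/\bar x)^{dk}\le n^{-3}\qquad(\bar x\ge a).$$
Its coordinate degree is at most $k+2dkm\le Cn^{1/(2d)}\sqrt{\log n}$. Hence $u\in G$ when $C_0$ is large, and (15) at this degree gives $\|u\|^2\ge n^{-2}$. But $\|u\|_n^2\le n^{-6}$. Therefore $\lambda_1\le n^{-4}$, which proves (ii). □

## 8. Proofs of four lemmas

**Proof of Lemma 1.** We combine the correlation argument of Grimmett and Piza (1997), with rank in place of Hamming distance, and sample compression [Floyd and Warmuth (1995)].

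For $S\succeq0$, put $F(S)=\{y\in B:\phi^T(S+\tau I)^{-1}\phi\le M\}$. Let $\mathcal A$ be the set of $S$ with $P_X(F(S))\ge\kappa P_X(B)/2$. It is closed by Fatou's lemma, and it is increasing. Let $\Delta(D)$ be the least rank of a matrix $Z\succeq0$ with $S_D+Z\in\mathcal A$. Then $\Delta\le N$. It is measurable, because its sublevel sets are $\sigma$-compact sets of matrices $S_D$. By hypothesis, $\Pr\{\Delta(\Pi_\nu)=0\}\ge\kappa/2$.

Adding a point lowers $\Delta$ by 0 or 1. Hence, for $b>1$, both $b^{\#D+\Delta(D)}$ and $1\{\Delta(D)=0\}$ are increasing in $D$. Square-integrable increasing functions of a Poisson process are positively correlated [Last and Penrose (2018), Theorem 20.4]. Thus
$$Eb^{\#\Pi_\nu+\Delta(\Pi_\nu)}\cdot\Pr\{\Delta(\Pi_\nu)=0\}\le Eb^{\#\Pi_\nu}.$$
Weighting the law of $\Pi_\nu$ by $b^{\#\Pi_\nu}$ gives the law of $\Pi_{b\nu}$, so $Eb^{\Delta(\Pi_{b\nu})}\le2/\kappa$.

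Choose $b$ with $b\nu=\nu+\kappa n/4$, so that $b\ge1+\kappa/4$. Put $m=\lfloor\kappa^2t/16\rfloor$ and $k=\lfloor m/10\rfloor$. Then $D=\Pi_{b\nu}$ has $\Delta(D)\le k$, except with probability $Ce^{-ct}$.

Fix such a $D$ and a corresponding $Z=WW^T$, where $W$ has $k$ columns. For $y\in F=F(S_D+Z)$, the representation of least norm has the form
$$\phi(y)=(S_D+\tau I)^{1/2}a_y+Wu_y,\qquad|a_y|^2\le M,\quad u_y\in\mathbb R^k.$$
Except with probability $Ce^{-ct}$, an independent $\Pi_{\kappa n/4}$ supplies $m$ independent points $y_j$ from $P_X(\cdot\mid F)$.

For an index set $\mathcal I$ of size at most $k$, let $F_{\mathcal I}$ consist of the $y\in F$ with $u_y=\sum_{j\in\mathcal I}c_ju_{y_j}$ for some $|c_j|\le1$. Choose a basis of maximal volume among the $u_{y_j}$. By Cramer's rule, the corresponding $F_{\mathcal I}$ contains all $m$ points. The probability that this happens for some $\mathcal I$ with $P_X(F_{\mathcal I})<P_X(F)/2$ is at most
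$$\sum_{j\le k}\binom mj2^{j-m}\le8^k(5/8)^m\le(4/5)^m .$$
Finally, for $y\in F_{\mathcal I}$,
$$\phi(y)=\sum_{\mathcal I}c_j\phi(y_j)+(S_D+\tau I)^{1/2}\Big(a_y-\sum_{\mathcal I}c_ja_{y_j}\Big).$$
For the combined process, therefore, $v_\tau(y)\le k+(k+1)^2M\le5Mt^2$. □

**Proof of Lemma 2.** This is a leave-one-out argument of the kind used by Forster and Warmuth (2002) and Mourtada (2022). Let $S=S_{\Pi_\nu\cap F}$. The matrix $(R+S)^{-1}-(R+S+Z)^{-1}$ lies between $0$ and $(R+S)^{-1}$ and has rank at most $\operatorname{rank}Z$. Hence
$$\operatorname{tr}\{(R+S)^{-1}S\}\le\operatorname{rank}Z+\delta\,\#(\Pi_\nu\cap F).$$
Put $w=\phi(X)^T(R+S)^{-1}\phi(X)$. By the Mecke and Sherman–Morrison formulas, the left side has mean $\nu P_X(F)E\{w/(1+w)\mid X\in F\}$. Thus
$$2\delta\le E\{1/(1+w)\mid X\in F\}\le\delta+\Pr(w\le1/\delta\mid X\in F).$$
Restoring the points outside $F$ only decreases $w$. □

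**Proof of Lemma 3.** Local estimates of this type are standard; compare Kovrijkine (2001). By Bernstein's inequality, the Taylor polynomial $p$ of degree $k-1$ at the center of $Q$ has error at most $(e\pi dT/k)^k\|u\|_\infty$ on $Q$. This gives (i). The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4d|Q|/|F|)^k\sup_F|p|$. Taking $k=\lceil24e\pi d^2T/\gamma\rceil$ gives (ii). □

**Proof of Lemma 4.** This is a variant of the weak-type bound for logarithmic derivatives used by Nazarov (1993). By changing one coordinate at a time, we may assume $d=1$ and $\theta>0$.

By the Fejér–Riesz theorem, $v(x)=|p(e^{2\pi ix})|^2$, where $p$ has degree at most $2J$ and no zeros in the closed unit disk. The function $F(z)=zp'(z)/p(z)$ has real part at most $J$ on the disk. So
$$h(z)=\int_0^{2\pi\theta}\{J-F(ze^{iu})\}\,du$$
has nonnegative real part, and $h(0)=2\pi J\theta$. Moreover $\log v(x+\theta)-\log v(x)=2\operatorname{Im}h(e^{2\pi ix})$. Kolmogorov's weak-type inequality for conjugate functions gives the result. □

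## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* **186** 345–366.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* **3** 181–203.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** 970–983.

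Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* **21** 269–304.

Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Grimmett, G. R. and Piza, M. S. T. (1997). Decay of correlations in random-cluster models. *Comm. Math. Phys.* **189** 465–480.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* **129** 3037–3047.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** 37–52.

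Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* **17** 189–206.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50** 2157–2178.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5** 3–66.

Nordio, A., Chiasserini, C.-F. and Viterbo, E. (2007). Bandlimited field reconstruction for wireless sensor networks. arXiv:0707.1954.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166** 1175–1194.

Pollard, H. (1947). The mean convergence of orthogonal series. I. *Trans. Amer. Math. Soc.* **62** 387–403.

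Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Tucci, G. H. and Whiting, P. A. (2012). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159** 177–184.

Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.
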